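\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Many Trees Make a Gaussian Process?\\ Sharp Conditions and Rates for BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) model a function of $p$ covariates as a sum of $T$ random trees. McCartan and Huang proved that the prior converges weakly to a Gaussian process (GP) when the trees are symmetric and their depth has $2p$ moments. We prove convergence in the uniform norm for arbitrary trees whenever the number of leaves $L$ satisfies $\int_0^\infty \Pr(\log L>t^2)^{1/2}dt<\infty$, and we show that this condition is necessary for symmetric trees. If $L$ has a moment of any positive order, the uniform Wasserstein error is $O(T^{-1/2}\log^{p+1}T)$, even conditionally on the trees. For standard priors the conditional $L^2$ error has exact order $T^{-1/2}\log^{p-1/2}T$. Finally, ridge regression on random tree features attains the minimax rate over a mixed Sobolev ball if and only if $T\gtrsim n^{1/3}(\log n)^{2(p-1)/3}$, without symmetry or a bound on depth.
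\end{abstract}

\noindent\textbf{Keywords}\quad BART $\bullet$ Gaussian process $\bullet$ Wasserstein distance $\bullet$ random features

\section{Introduction}

BART (Chipman et al., 2010) is among the most widely used Bayesian methods for nonparametric regression. Its prior is a normalized sum of independent trees, so at any finite set of points it becomes Gaussian as trees are added.

McCartan and Huang (2026), whom we cite as MH, lifted this observation to function space. Their Theorem 3.1 gives weak convergence to a GP in the Skorokhod topology, for symmetric trees whose depth satisfies $\E D^{2p}<\infty$ and whose split distribution is Lipschitz. Their Theorem 4.1 shows that ridge regression on finitely many prior trees inherits the minimax rate of the limit.

Three questions remain. Which tree priors have a Gaussian limit? How close is a prior with $T$ trees to that limit? How many trees does the minimax rate require? We address all three, for a class of priors that includes the asymmetric trees used in practice.

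\subsection{Contributions}

Theorem~\ref{thm-iff} gives the exact condition for the GP limit. It drops symmetry and every assumption on the splits, strengthens the topology to the uniform one, and replaces $2p$ moments by slightly more than one logarithmic moment. A symmetric prior that violates the condition diverges.

Theorem~\ref{thm-rate} makes the limit quantitative, with uniform error $T^{-1/2}\log^{p+1}T$. The sizes of the trees enter only through logarithms, so the expected number of leaves may be infinite. Theorem~\ref{thm-exact} shows that this rate is optimal up to a factor $\log^{3/2}T$ in every dimension, and finds the exact rate in $L^2$.

Theorem~\ref{thm-rf} determines the order of the number of random trees needed for regression. MH require $n^{2/3}(\log n)^{1-2(p-1)/3}$ trees in general and $n^{1/3}(\log n)^{1+2(p-1)/3}$ under bounded depth, and they suggest that a tail condition could replace boundedness. We show that $n^{1/3}(\log n)^{2(p-1)/3}$ trees are necessary and sufficient for every prior covered by their theorem, and for the branching prior of Chipman et al. The noise needs only a bounded variance.

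\subsection{Related Work}

Linero (2017) discussed the GP limit of BART, and Petrillo (2024) computed the covariance for asymmetric trees. MH's theorem is the only functional limit theorem for BART that we know of, and it has no rate. Our integral condition is of the $L^{2,1}$ type found in multiplier central limit theorems (Ledoux and Talagrand, 1991, Chapter 10). Our proof of its necessity is a version of the classical unboundedness criterion for Gaussian processes (Marcus and Shepp, 1970).

Uniform Gaussian couplings have been studied extensively for empirical processes. Rates $n^{-1/2}$ up to logarithms go back to Koml\'os et al.\ (1975) in dimension one and Tusn\'ady (1977) in dimension two. Slower polynomial rates in higher dimensions appear in Rio (1994), Dedecker et al.\ (2014), and Cattaneo and Yu (2024), and Beck (1985) proved lower bounds. Our problem is different: the summands have unbounded complexity, and we couple conditionally on the partitions. We borrow three ideas. The dyadic factorization of boxes is standard in discrepancy theory (Matou\v{s}ek et al., 2020). Our splitting of a product by spectral scale imitates the paraproduct of Bony (1981). Our comparison of Gaussian laws linearizes the covariance, as in Bures--Wasserstein geometry (Bhatia et al., 2019; compare Eldan et al., 2020, Lemma 1).

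For regression, MH extend the operator bounds of Rudi and Rosasco (2017). Mahler (2026) obtains the minimax rate up to logarithms under finite noise variance, using the nodes of about $n^{2/3}$ infinite asymmetric trees. Like Mahler, we bound the sampling error by a leave-one-out identity (see also Mourtada and Rosasco, 2022) and a low-rank approximation of leaf indicators. The reduction in the number of trees comes from the bias bound, which adapts the multilevel Monte Carlo scheme of Krieg (2019).

\section{Setup}

The covariates lie in $[0,1]^p$, with $p$ fixed. Constants in $\lesssim$ and $\asymp$ may depend on $p$, the prior, and the fixed parameters of the regression model, but not on $T$ or $n$. We write $|\cdot|$ for the Euclidean norm and set
\[
a_m:=m^{-2}\log^{2(p-1)}(em),\qquad m\ge1.
\]
As in MH, $\D_p$ is the Skorokhod space of functions on $[0,1]^p$ that are continuous from above and have limits in every orthant. It is closed under uniform limits. Its elements are determined by their values at rational points, so all suprema below are measurable.

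\subsection{Decision trees}

A \emph{block} is a nonempty product of intervals of the form $[a,b)$ or $[a,1]$. We identify a \emph{tree} with a finite partition $\pi$ of $[0,1]^p$ into blocks, called its leaves, and put $L:=|\pi|$. A \emph{tree prior} is any law for $\pi$. The prior has \emph{order} $s$ if, almost surely, each leaf has at most $s$ sides other than $[0,1]$. One can always take $s=p$, and trees of depth at most $s$ have order $s$.

Two priors serve as examples.
\begin{itemize}
\item A \emph{symmetric prior} draws a depth $D$ and then $D$ independent pairs $(V_k,S_k)$. The variable $V_k$ has law $f_V$, and the independent split value $S_k$ has a continuous positive density on $[0,1]$, with distribution function $F_S$. The whole cube is cut along each hyperplane $x_{V_k}=S_k$, so $D+1\le L\le(D+1)^p$ almost surely. The prior is \emph{regular} if $f_V>0$, $\Pr(D\ge p)>0$, and $\E D^p<\infty$.
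\item The \emph{branching prior} is that of Chipman et al.\ (2010) with continuous cutpoints. A node at depth $d$ splits with probability $\alpha_0(1+d)^{-\beta_0}$, where $0<\alpha_0<1$ and $\beta_0>0$. The variable is uniform, and the cutpoint is uniform on the corresponding side of the node.
\end{itemize}

Some results need the prior to reach all interactions. A prior \emph{covers orthants} if there are $q>0$ and $L_0<\infty$ for which one can attach to the tree, using extra randomness, a mark $I\in\{0,1\}$ and a point $Z$ such that:
\begin{enumerate}
\item $\Pr(I=1)=q$;
\item given $I=1$, the point $Z$ is uniform on $[-1,1]^p$, and $\{x\in[0,1]^p:x\ge Z\}$ is a union of at most $L_0$ leaves.
\end{enumerate}
Inequalities between points are coordinatewise, so negative coordinates of $Z$ produce lower-order interactions.

\begin{proposition}\label{prp-ex}
Regular symmetric priors cover orthants and have $\E L<\infty$. The branching prior covers orthants, and all moments of its $L$ are finite.
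\end{proposition}

\subsection{BART}

Let $\pi_1,\pi_2,\dots$ be independent draws from the prior. Given the trees, let the leaf values $\mu_{jA}$ be independent standard normal variables; any other leaf variance only rescales our results. The BART function and its covariance are
\[
g_T(x):=T^{-1/2}\sum_{j=1}^T\sum_{A\in\pi_j}\mu_{jA}\ind_A(x),
\qquad
k(x,y):=\E\sum_{A\in\pi}\ind_A(x)\ind_A(y).
\]
We measure the distance to the limit by
\[
d_\infty(T):=\inf\big(\E\norm{g_T-G}_\infty^2\big)^{1/2},
\qquad
d_2(T):=\inf\big(\E\norm{g_T-G}_{L^2([0,1]^p)}^2\big)^{1/2}.
\]
Both infima run over couplings in which $G\sim\GP(0,k)$ has paths in $\D_p$ and is \emph{independent of the trees}. These distances therefore compare the GP with the conditional law of $g_T$ given its trees, which is the prior of a random-feature model. Each dominates the corresponding quadratic Wasserstein distance between the unconditional laws, and $d_2\le d_\infty$.

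\section{When and how fast BART converges}

\subsection{Convergence result}

The Gaussian limit is governed by the condition
\begin{equation}\label{eq-cond}
\int_0^\infty\sqrt{\Pr(\log L>t^2)}\,dt<\infty.
\end{equation}

\begin{theorem}\label{thm-iff}
\begin{enumerate}
\item[(a)] For every tree prior satisfying \eqref{eq-cond}, $\GP(0,k)$ has a version with paths in $\D_p$, and $d_\infty(T)\to0$. In particular, $g_T\Rightarrow\GP(0,k)$ on $\D_p$.
\item[(b)] For every symmetric prior violating \eqref{eq-cond}, $\norm{g_T}_\infty\to\infty$ in probability. In particular, no subsequence of $(g_T)$ converges weakly on $\D_p$.
\end{enumerate}
\end{theorem}

For symmetric priors, $L$ may be replaced by $D+1$ in \eqref{eq-cond}. For example, if $\Pr(D>d)\asymp(\log d)^{-\gamma}$, the limit exists exactly when $\gamma>1$. Taking $f_V$ to be a point mass gives $L=D+1$. Hence \eqref{eq-cond} is also the weakest assumption on the law of $L$ that guarantees convergence for general trees.

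\subsection{Rate of convergence}

\begin{theorem}\label{thm-rate}
If the prior has order $s$ and $\E L^\delta<\infty$ for some $\delta>0$, then for all $T\ge1$,
\[
d_\infty(T)\lesssim T^{-1/2}\log^{s+1}(2T).
\]
\end{theorem}

\begin{proof}[Proof sketch for Theorems~\ref{thm-iff}(a) and~\ref{thm-rate}]
Fix $2T$ trees and compare the process built from all of them with the process built from a random half. Both are Gaussian, and their covariances differ by a sum with random signs. We write this difference as $\ip{u_x}{f_y}+\ip{f_x}{u_y}$, where $f_x$ is the vector of leaf indicators at $x$. Such an identity yields a coupling whose error at $x$ has standard deviation at most $2|u_x|$ before normalization.

A dyadic decomposition of the leaves lets us choose $|u_x|$ of polylogarithmic size. The leaves of one tree are disjoint, so their decompositions are orthogonal. This is why no power of $L$ appears. Summing the errors along $T,2T,4T,\dots$ gives the rate. For Theorem~\ref{thm-iff}(a), we group the trees by the order of magnitude of $\log L$, couple each group separately, and use \eqref{eq-cond} to sum over the groups. Appendix~\ref{app-gp} has the full proofs.
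\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm-exact}
Suppose that the prior covers orthants and $\E L<\infty$. The following hold for all large $T$.
\begin{enumerate}
\item[(a)] $d_2(T)\gtrsim T^{-1/2}\log^{p-1/2}T$. If $\E L^2<\infty$, then $d_2(T)\asymp T^{-1/2}\log^{p-1/2}T$.
\item[(b)] Every coupling of $g_T$ with $G\sim\GP(0,k)$, even one in which $G$ depends on the trees, satisfies $\E\norm{g_T-G}_\infty\gtrsim T^{-1/2}\log^{p-3/2}T$.
\end{enumerate}
\end{theorem}

The exact order in (a) applies to the branching prior and to regular symmetric priors with $\E D^{2p}<\infty$.

\section{The Number of Random Tree Features}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ and independent of the trees, with regression function $g_0$. Assume that $X$ has a density $\rho\le\rho_+$ and that $\operatorname{Var}(Y\mid X)\le\sigma^2$. Assume also that $\norm{g_0}_{S_1}\le R$. Here $S_1$ is the $p$-fold Hilbert tensor product of the first-order Sobolev space on $[0,1]$, with
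\[
\norm{g}_{S_1}^2=\sum_{\mathbf a\in\{0,1\}^p}\norm{D^{\mathbf a}g}_{L^2}^2.
\]
For regular symmetric priors, $S_1$ is the reproducing kernel Hilbert space of $k$, up to equivalence of norms (MH, Proposition 3.3). Our assumptions are thus implied by those of MH. The minimax rate on $S_1$ is $\epsilon_n:=n^{-1/3}(\log n)^{(p-1)/3}$ (Lin, 2000).

Write $\phi(x):=T^{-1/2}(\ind_A(x))_{j\le T,\,A\in\pi_j}$, so that $|\phi(x)|=1$. The estimator is $\hat g:=\phi^\top\hat\beta$, where $\hat\beta$ minimizes
\[
\frac1n\sum_{i=1}^n\big(Y_i-\phi(X_i)^\top\beta\big)^2+\lambda|\beta|^2.
\]
We denote the $L^2$ norm under the law of $X$ by $\norm{\cdot}_X$.

\begin{theorem}\label{thm-rf}
Suppose that the prior covers orthants and $\E L<\infty$.
\begin{enumerate}
\item[(a)] If $\lambda\asymp\epsilon_n^2$, then for all $n\ge2$ and $T\ge1$,
\[
\E\norm{\hat g-g_0}_X^2\lesssim\epsilon_n^2+T^{-2}\log^{2(p-1)}(eT).
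\]
The same bound holds for a draw from the posterior under the prior $\beta\sim N(0,\sigma^2(n\lambda)^{-1}\mathrm{Id})$ and a Gaussian working likelihood with variance $\sigma^2$.
\item[(b)] If $\rho\ge\rho_->0$, then for each $T$ there is a $g_0$ with $\norm{g_0}_{S_1}=R$ and
\[
\E\inf_\beta\norm{\phi^\top\beta-g_0}_X^2\gtrsim T^{-2}\log^{2(p-1)}(eT).
\]
\end{enumerate}
Consequently, when $\rho\ge\rho_->0$, the rate $\epsilon_n$ holds uniformly over the ball if and only if $T_n\gtrsim n^{1/3}(\log n)^{2(p-1)/3}$.
\end{theorem}

Part (b) concerns the whole span of the features, so no other penalty or fitting method can succeed with fewer prior trees.

\section{Discussion}

The Gaussian limit of BART holds without symmetry and for very large trees. For the usual priors it is approached at the square-root rate up to logarithms, and the number of random trees needed for optimal regression is determined up to constants.

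We have not found the exact logarithmic exponent of $d_\infty(T)$. For the priors of Theorem~\ref{thm-exact}, our bounds place it between $p-1/2$ and $p+1$. Also, Theorem~\ref{thm-rf} holds the trees at their prior draws. It makes no claim about the full BART posterior, which updates them.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} 70.

Bhatia, R., Jain, T., and Lim, Y. (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14.

Cattaneo, M. D. and Yu, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

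Chipman, H. A., George, E. I., and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4.

Dedecker, J., Merlev\`ede, F., and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\R^d$. \emph{Electron. J. Probab.} 19.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48. arXiv:1806.09087.

Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28.

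Linero, A. R. (2017). A review of tree-based Bayesian methods. \emph{Commun. Stat. Appl. Methods} 24.

Mahler, N. (2026). Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316.

Marcus, M. B. and Shepp, L. A. (1970). Continuity of Gaussian processes. \emph{Trans. Amer. Math. Soc.} 151.

Matou\v{s}ek, J., Nikolov, A., and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} 2020.

McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.

Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98.

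Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. \emph{NeurIPS} 30.

Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.} 8.

\endgroup

\appendix

\section{Gaussian process proofs}\label{app-gp}

\subsection{Preliminary results}

We use the following standard facts (see Ledoux and Talagrand, 1991).
\begin{itemize}
\item \emph{Khintchine.} For Euclidean vectors $v_j$, independent uniform signs $\varepsilon_j$, and $r\ge2$, we have $(\E|\sum_j\varepsilon_jv_j|^r)^{2/r}\le r\sum_j|v_j|^2$.
\item \emph{Dudley.} A finite centered Gaussian family satisfies $\E\max_xW_x\lesssim\int_0^\infty\sqrt{\log N(\eta)}\,d\eta$, where $N(\eta)$ is its covering number in the metric $(\E(W_x-W_y)^2)^{1/2}$.
\item \emph{Sudakov--Fernique.} If all increments of one finite centered Gaussian family have variances at least those of another, its expected maximum is at least that of the other.
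\item \emph{Gaussian concentration.} The variances of $\max_xW_x$ and $\max_x|W_x|$ are at most $\max_x\operatorname{Var}W_x$.
\end{itemize}

We also need a basis adapted to orthants. The number of $\mathbf i\in\{1,2,\dots\}^p$ with $\prod_vi_v\le t$ is of order $t\log^{p-1}(et)$ for $t\ge1$. Hence the $m$th smallest such product is of order $a_m^{-1/2}$. For $\omega=(i-\frac12)\pi$,
\[
\int_z^1\sqrt2\sin(\omega x)\,dx=\omega^{-1}\sqrt2\cos(\omega z),
\]
and both trigonometric systems are orthonormal bases of $L^2([0,1])$.

Let $\Omega$ be $[0,1]^p$ or $[-1,1]^p$, with the uniform probability measure. Taking tensor products, rescaling, and sorting gives orthonormal bases $(e_i)$ and $(b_i)$ of $L^2(\Omega)$ and numbers $\tau_1\ge\tau_2\ge\cdots>0$ such that
\begin{equation}\label{eq-basis}
\ip{\ind\{z\le\cdot\}}{e_i}=\tau_ib_i(z),\qquad b_i^2\le2^p,\qquad\ip{b_i^2}{b_l^2}\ge1,\qquad\tau_i^2\asymp a_i.
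\end{equation}
The third property follows from $2\cos^2(\omega z)=1+\cos((2i-1)\pi z)$. Up to a null set, a block indicator is a signed sum of at most $2^p$ orthant indicators. Thus, for every block $A$ and every $m\ge0$,
\begin{equation}\label{eq-block}
|\ip{\ind_A}{e_i}|\lesssim\tau_i,\qquad\sum_{i>m}\tau_i^2\lesssim(m+1)a_{m+1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp-ex}]
Suppose that for each $U\subseteq\{1,\dots,p\}$ there is an event $B_U$ on which the tree determines a point $z_U\in[0,1]^U$ such that $\{x_U\ge z_U\}$ is a union of at most $L_0$ leaves. Suppose also that $\Pr(B_U,\,z_U\in\cdot)$ has a density $\varphi_U\ge q>0$; for $U=\emptyset$ this means $\Pr(B_U)\ge q$.

Draw $U$ uniformly. On $B_U$, set $I=1$ with probability $q/\varphi_U(z_U)$, and otherwise set $I=0$. Complete $z_U$ to $Z$ with independent uniform coordinates in $[-1,0]$. Then $\Pr(I=1,Z\in dz)=2^{-p}q\,dz$, so the prior covers orthants.

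For a regular symmetric prior, fix $d\ge p$ with $\Pr(D=d)>0$. Take $B_U=\{D=d,V_1=1,\dots,V_p=p\}$, $z_U=(S_v)_{v\in U}$, and $L_0=2^d$. Also $\E L\le\E(D+1)^p<\infty$.

For the branching prior, let $B_U$ be the event that the tree splits once on each variable of $U$ in increasing order, always continues in the upper child, and makes no other split. This event has positive probability, and given it the cutpoints are independent and uniform. Finally, depth $d$ is reached with probability at most $(2\alpha_0)^d/(d!)^{\beta_0}$, and a tree of depth $d$ has at most $2^d$ leaves. So $L$ has all moments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rate}}

In this subsection a tree may be any finite family of disjoint blocks, possibly empty, which need not cover the cube. The definitions of $g_T$ and $k$ are unchanged. We identify $\R^M$ with $\R^M\times\{0\}\subset\R^{2M}$.

\begin{lemma}\label{lem-align}
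Let $(f_x)$, $(f'_x)$, and $(u_x)$ be families in $\R^M$ such that, for all $x,y$,
\[
\ip{f'_x}{f'_y}-\ip{f_x}{f_y}=\ip{u_x}{f_y}+\ip{f_x}{u_y}.
\]
Then some orthogonal map $O$ of $\R^{2M}$ satisfies $|Of'_x-f_x|\le2|u_x|$ for all $x$.
\end{lemma}

\begin{proof}
The families $(f'_x,u_x)$ and $(f_x+u_x,0)$ have the same inner products. Hence an orthogonal map $O$ sends the first to the second. Then $O(f'_x,0)-(f_x,0)=(u_x,0)-O(0,u_x)$.
\end{proof}

The next lemma supplies small vectors $u_x$. Fix finitely many trees of order $s$, with $M$ leaves in total. Let $f_x\in\{0,1\}^M$ list their leaf indicators at $x$. Let $E_j$ be the projection onto the coordinates of tree $j$, and put $J:=\lceil\log_2(2M+2)\rceil$.

\begin{lemma}\label{lem-split}
The map $x\mapsto f_x$ takes at most $2^{pJ}$ values. There are matrices $U_j$ such that, for all $x,y$, and $j$,
\begin{gather}
\ip{U_jf_x}{f_y}+\ip{f_x}{U_jf_y}=\ip{f_x}{E_jf_y},\label{eq-split}\\
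\sum_j|U_jf_x|^2\le4(2J)^s(1+pJ)^s.\label{eq-small}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Dyadic factorization.} On each axis, the endpoints of the leaves cut $[0,1]$ into at most $2M+1\le2^J$ elementary intervals. This proves the first claim.

Place these intervals in order at the bottom of a complete binary hierarchy of depth $J$, leaving spare positions empty. Associate with each node the union of the intervals below it. Every side of a leaf is a disjoint union of at most $2J$ nonempty node intervals; for the side $[0,1]$ we use the root alone. Every point of $[0,1]$ lies in the root and in $J$ other nodes.

Call a $p$-tuple of nodes a \emph{cell} if at most $s$ of its entries are not roots. Each leaf $A$ is then a disjoint union of a set $\mathcal C(A)$ of at most $(2J)^s$ nonempty cells. Put $F_{A,c}:=\ind\{c\in\mathcal C(A)\}$ and $v_x(c):=\ind\{x\in c\}$. Then
\[
f_x=Fv_x,\qquad|v_x|^2\le\sum_{i\le s}\binom piJ^i\le(1+pJ)^s.
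\]
Let $K:=FF^\top$. Distinct leaves of one tree are disjoint, so they share no cell. Therefore $E_jKE_j$ is diagonal, and
\begin{equation}\label{eq-diag}
E_jKE_j\preceq(2J)^sE_j.
\end{equation}

\emph{Splitting by scale.} For $l\in\mathbb Z$, let $P_l$ be the spectral projection of $K$ on $[2^l,2^{l+1})$. Only finitely many $P_l$ are nonzero. Since $f_x$ lies in the range of $K$, we have $f_x=\sum_lP_lf_x$. Define
\[
R_l:=\tfrac12P_l+\sum_{i<l}P_i,\qquad U_j:=\sum_lP_lE_jR_l.
\]
Then $U_j+U_j^\top=\sum_{i,l}P_lE_jP_i$, which proves \eqref{eq-split}.

Using the orthogonality of the $P_l$, the bound $P_l\preceq2^{-l}K$, and \eqref{eq-diag}, we obtain
\begin{align*}
\sum_j|U_jf_x|^2=\sum_{j,l}|P_lE_jR_lf_x|^2
&\le(2J)^s\sum_l2^{-l}\sum_j|E_jR_lf_x|^2\\
&\le(2J)^s\sum_l2^{-l}\sum_{i\le l}|P_if_x|^2
=2(2J)^s\sum_i2^{-i}|P_if_x|^2.
\end{align*}
The last sum is at most $2f_x^\top K^+f_x$, where $K^+$ is the pseudoinverse. Since $F^\top K^+F$ is an orthogonal projection, $f_x^\top K^+f_x\le|v_x|^2$. This proves \eqref{eq-small}.
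\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
\emph{Aligning $n$ trees with $2n$ trees.} Define $f_x$, $E_j$, $M$, and $J$ from $\pi_1,\dots,\pi_{2n}$, and put
\[
f'_x:=\sqrt2\sum_{j\le n}E_jf_x,\qquad\gamma:=\min_O\max_x|Of'_x-f_x|,
\]
where $O$ ranges over the orthogonal maps of $\R^{2M}$. The minimization depends on the trees only through a finite binary array. There are countably many such arrays, so a minimizer can be chosen measurably.

Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, and swap $\pi_j$ with $\pi_{n+j}$ when $\varepsilon_j=-1$. This preserves $J$ and the joint law of the trees. Let $\gamma_\varepsilon$ be the value of $\gamma$ after the swaps. In the original coordinates, the difference of inner products after the swaps is
\[
\sum_{j\le n}\varepsilon_j\ip{f_x}{(E_j-E_{n+j})f_y}.
\]
By Lemma~\ref{lem-align} and \eqref{eq-split}, $\gamma_\varepsilon\le2\max_x|u_x|$, where $u_x:=\sum_{j\le n}\varepsilon_j(U_j-U_{n+j})f_x$. Khintchine's inequality with $r=2pJ$ and \eqref{eq-small} give
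\[
\E_\varepsilon\max_x|u_x|^2\le\Big(2^{pJ}\max_x\E_\varepsilon|u_x|^r\Big)^{2/r}\lesssim J^{2s+1}.
\]
Therefore $\E[J\gamma^2]=\E[J\gamma_\varepsilon^2]\lesssim\E J^{2s+2}$.

We may assume $\delta\le1$, so that $\E(1+M)^\delta\le1+2n\E L^\delta$. By Markov's inequality, $\delta\log(1+M)$ exceeds $\log(1+2n\E L^\delta)+t$ with probability at most $e^{-t}$. Hence
\begin{equation}\label{eq-gamma}
\E[J\gamma^2]\lesssim\log^{2s+2}(2n).
\end{equation}

\emph{One doubling.} Condition on the entire sequence of trees, and suppose that standard normal leaf values for $g_n$ are given. Extend them by fresh normal variables to a standard normal vector $\bar\mu\in\R^{2M}$. With $O$ the minimizer above, use the first $M$ coordinates of $O\bar\mu$ as the leaf values of $g_{2n}$. These are again conditionally standard normal, and
\[
g_n(x)-g_{2n}(x)=(2n)^{-1/2}\ip{O\bar\mu}{Of'_x-f_x}.
\]
This family consists of at most $2^{pJ}$ centered normal variables, each of variance at most $\gamma^2/(2n)$. Its maximal square therefore has conditional mean $\lesssim J\gamma^2/n$. By \eqref{eq-gamma},
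\begin{equation}\label{eq-step}
\big(\E\norm{g_n-g_{2n}}_\infty^2\big)^{1/2}\lesssim n^{-1/2}\log^{s+1}(2n).
\end{equation}

\emph{Passing to the limit.} Apply the doubling successively with $n=T,2T,4T,\dots$. The bounds \eqref{eq-step} sum to $O(T^{-1/2}\log^{s+1}(2T))$. Thus $g_{2^iT}$ converges uniformly, almost surely and in mean square, to some $G\in\D_p$ within the claimed distance of $g_T$.

Given the trees, $g_{2^iT}$ is a centered Gaussian process. By the strong law of large numbers, its covariance at any fixed pair of points tends to $k$ almost surely. The conditional law of $G$ is therefore $\GP(0,k)$, which also shows that $G$ is independent of the trees.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-iff}}

Put $\Lambda_i:=2^{2^i}$ for $i\ge0$. The integrand in \eqref{eq-cond} is monotone, so that condition is equivalent to
\begin{equation}\label{eq-series}
\sum_{i\ge0}2^{i/2}\sqrt{\Pr(L>\Lambda_i)}<\infty.
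\end{equation}

\begin{lemma}\label{lem-sup}
Given $n$ fixed trees with at most $\Lambda\ge2$ leaves each, $\E\norm{g_n}_\infty^2\le C_p\log\Lambda$.
\end{lemma}

\begin{proof}
The variance of $g_n(x)-g_n(y)$ is $2/n$ times the number of trees that separate $x$ from $y$. Let $c_v(t)\le2\Lambda n$ count, with multiplicity, the leaf endpoints on axis $v$ that are at most $t$. At most $\sum_v|c_v(x_v)-c_v(y_v)|$ trees separate $x$ from $y$.

For $\eta>0$, group the points $x$ by the vector $(\lfloor2p\,c_v(x_v)/(\eta^2n)\rfloor)_{v\le p}$. There are at most $(1+4p\Lambda/\eta^2)^p$ groups, and each has diameter at most $\eta$ in the canonical metric. The whole cube has diameter at most $\sqrt2$, and each $g_n(x)$ has variance one. Dudley's bound and Gaussian concentration finish the proof.
\end{proof}

\begin{proof}[Proof of part (a)]
Assign a tree to class $0$ if $L\le\Lambda_0$, and to class $i\ge1$ if $\Lambda_{i-1}<L\le\Lambda_i$. Let $q_i$ be the probability of class $i$. Let $g_T^{(i)}$ be the part of $g_T$ contributed by that class, and let $k^{(i)}$ be its covariance. Conditioning on the trees and applying Lemma~\ref{lem-sup} gives
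\[
\E\norm{g_T^{(i)}}_\infty^2\le C_p2^iq_i\qquad\text{for all }i\text{ and }T.
\]

For each $i$, replace the trees outside class $i$ by the empty family and run the construction in the proof of Theorem~\ref{thm-rate}. Use independent auxiliary variables for different $i$. Given the trees, the resulting processes $G^{(i)}$ are independent, with laws $\GP(0,k^{(i)})$. For each fixed $i$,
\[
\eta_i(T):=\big(\E\norm{g_T^{(i)}-G^{(i)}}_\infty^2\big)^{1/2}\to0.
\]
The law of $G^{(i)}$ does not depend on $T$, so $\E\norm{G^{(i)}}_\infty^2\le C_p2^iq_i$ as well. Hence $\eta_i(T)\le2(C_p2^iq_i)^{1/2}$, which is summable in $i$ by \eqref{eq-series}.

The series $G:=\sum_iG^{(i)}$ therefore converges uniformly, almost surely and in mean square. Its conditional law given the trees is $\GP(0,k)$. By dominated convergence, $d_\infty(T)\le\sum_i\eta_i(T)\to0$. Weak convergence follows because the Skorokhod distance is at most the uniform distance.
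\end{proof}

\begin{proof}[Proof of part (b)]
Put $Q_i:=\Pr(D\ge\Lambda_{i+1})$. If $c$ is an integer with $2^c\ge2p$, then $L>\Lambda_{i+c}$ forces $D\ge\Lambda_{i+1}$, because $L\le(D+1)^p$. The failure of \eqref{eq-series} thus gives $\sum_i2^{i/2}\sqrt{Q_i}=\infty$.

Choose $v$ with $f_V(v)>0$, fix the other coordinates, and parametrize the resulting line by $t=F_S(x_v)$. A centered Gaussian family $G$ with covariance $k$ satisfies
\begin{equation}\label{eq-incr}
\E(G(t)-G(t'))^2=2\,\E\big[1-(1-f_V(v)|t-t'|)^D\big].
\end{equation}
Fix $n$ and let $h_i:=1/\Lambda_{i+1}$. Consider the points $t_{\mathbf j}:=\sum_{i=1}^nj_ih_i$, with integer digits $0\le j_i<\Lambda_i/2$. We have $(\Lambda_l/2-1)h_l\le(h_{l-1}-h_l)/2$. So these points lie in $[0,1]$, and two of them whose digits first differ at position $i$ are at least $h_i/2$ apart. For such a pair, \eqref{eq-incr} is at least $2c_1Q_i$, where $c_1:=1-e^{-f_V(v)/2}$.

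Set $\alpha_i:=(Q_i-Q_{i+1})^{1/2}$ for $i<n$ and $\alpha_n:=Q_n^{1/2}$. With independent standard normal variables $\xi$ indexed by finite words, define
\[
W_{\mathbf j}:=\sqrt{c_1}\sum_{i=1}^n\alpha_i\,\xi_{j_1\dots j_i}.
\]
The corresponding increment of $W$ has variance exactly $2c_1Q_i$. Choosing the digits greedily shows that $\E\max W\gtrsim\sum_i\alpha_i\sqrt{\log(\Lambda_i/2)}\gtrsim\sum_i2^{i/2}\alpha_i$. Since $\sqrt{Q_i}\le\sum_{l=i}^n\alpha_l$, the Sudakov--Fernique inequality gives
\[
m_n:=\E\max_{\mathbf j}G(t_{\mathbf j})\gtrsim\sum_{i=1}^n2^{i/2}\alpha_i\gtrsim\sum_{i=1}^n2^{i/2}\sqrt{Q_i}\longrightarrow\infty.
\]

The maximum has variance at most one. By the finite-dimensional central limit theorem and Chebyshev's inequality,
\[
\liminf_{T\to\infty}\Pr(\norm{g_T}_\infty>m_n/2)\ge1-4/m_n^2.
\]
Letting $n\to\infty$ proves divergence. The uniform norm is continuous on $\D_p$, so no subsequence converges weakly.
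\end{proof}

\subsection{Proof of Theorem~\ref{thm-exact}}

Use \eqref{eq-basis} with $\Omega=[0,1]^p$, and fix $m$. For a tree $\pi$, define the $m\times m$ matrix
\[
H_{il}:=\sum_{A\in\pi}\ip{\ind_A}{e_i}\ip{\ind_A}{e_l}.
\]
Let $H_j$ be this matrix for $\pi_j$, and put $\Sigma:=\E H$ and $\Sigma_T:=T^{-1}\sum_jH_j$. Let $\xi,\zeta\in\R^m$ hold the first $m$ coefficients of $G$ and $g_T$. Then $\xi\sim N(0,\Sigma)$, and $\zeta\sim N(0,\Sigma_T)$ given the trees. By Bessel's inequality and \eqref{eq-block},
\begin{equation}\label{eq-H}
\Tr H\le1,\qquad|H_{il}|\lesssim L\tau_i\tau_l.
\end{equation}

Put $q':=2^{-p}q$ and $\psi_i:=\ind\{I=1,Z\in[0,1]^p\}\,\tau_ib_i(Z)$. A marked orthant is a union of at most $L_0$ leaves, so the Cauchy--Schwarz inequality gives the first of the relations
\begin{equation}\label{eq-lower}
H\succeq\psi\psi^\top/L_0,\qquad\E\psi\psi^\top=q'\diag(\tau_i^2),\qquad\Sigma\succeq c_0\diag(\tau_i^2),
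\end{equation}
where $c_0:=q'/L_0$. The same argument shows that $k(x,y)-c_0\prod_v\min(x_v,y_v)$ is a positive semidefinite kernel. Finally, let
\[
\chi_m:=\sum_{i,l\le m}\min(\tau_i^2,\tau_l^2)\asymp\sum_{i\le m}ia_i\asymp\log^{2p-1}(em).
\]

\begin{proof}[Upper bound in part (a)]
Take $m=T$, and define the symmetric matrix $U_{il}:=(\Sigma_T-\Sigma)_{il}/(\tau_i+\tau_l)$. By independence, \eqref{eq-H}, and $\E L^2<\infty$,
\[
\E\sum_{i,l}U_{il}^2\lesssim\frac1T\sum_{i,l}\frac{\tau_i^2\tau_l^2}{(\tau_i+\tau_l)^2}\le\frac{\chi_m}T.
\]
Let $f_i$, $f'_i$, and $u_i$ be the rows of the $m\times2m$ matrices
\[
\big[\sqrt{c_0}\diag(\tau_i),\ (\Sigma-c_0\diag(\tau_i^2))^{1/2}\big],\qquad\big[\Sigma_T^{1/2},\ 0\big],\qquad\big[c_0^{-1/2}U,\ 0\big].
\]
They satisfy the hypothesis of Lemma~\ref{lem-align}, and Gram--Schmidt gives a measurable choice of $O$. For an independent standard normal vector $\bar\mu$, set $\xi_i=\ip{\bar\mu}{f_i}$ and $\zeta_i=\ip{\bar\mu}{Of'_i}$. These have the required laws given the trees, and $\E|\zeta-\xi|^2\lesssim\chi_m/T$.

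Draw $G$ from its conditional law given $\xi$. Draw the leaf values from their conditional law given $\zeta$ and the trees. Then $G$ is independent of the trees. By \eqref{eq-block}, the coefficients beyond $m$ contribute $O(Ta_T)$ to the mean squared norm of either process. Hence $d_2(T)^2\lesssim\chi_T/T+Ta_T\lesssim T^{-1}\log^{2p-1}T$.
\end{proof}

\begin{proof}[Lower bound in part (a)]
Take $m=\lceil\sqrt T\rceil$ and any coupling in which $G$ is independent of the trees. Generate the marks and points from the trees using fresh randomness. Define
\[
N_{il}:=\frac{\psi_i\psi_l}{\tau_i^2+\tau_l^2}=\int_0^\infty\psi_ie^{-t\tau_i^2}\,\psi_le^{-t\tau_l^2}\,dt.
\]
Then $N\succeq0$, $\E N=\frac{q'}2\mathrm{Id}$, and $\norm N_{op}\le\Tr N\lesssim m$. Let $N_j$ be the copy attached to tree $j$, and put $\bar N_j:=N_j-\E N$ and $Q:=\sum_{j\le T}\bar N_j$. We use the quadratic form of $Q$ to tell $\zeta$ from $\xi$.

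By independence, $\E\,\xi^\top Q\xi=0$. On the other hand, \eqref{eq-basis}, \eqref{eq-H}, and \eqref{eq-lower} give
\begin{equation}\label{eq-signal}
\E\,\zeta^\top Q\zeta=\E\Tr(NH)-\tfrac{q'}2\Tr\Sigma\ge L_0^{-1}\E\,\psi^\top N\psi-\tfrac12\ge\tfrac12(c_0\chi_m-1).
\end{equation}

For fixed $w\in\R^m$, the bound $\psi_l^2\le2^p\tau_l^2$ and the orthogonality of the $\psi_i$ give
\[
\E|\bar N_1w|^2\le\E|Nw|^2\le2^p\sum_{i,l}\frac{\tau_l^2\tau_i^2w_i^2}{(\tau_i^2+\tau_l^2)^2}.
\]
Since $\E\xi_i^2\lesssim\tau_i^2$, it follows that $\E|Q\xi|^2=T\,\E|\bar N_1\xi|^2\lesssim T\chi_m$. Moreover, $Q-\bar N_1$ is centered and independent of $(\bar N_1,H_1)$, so
\[
\E|Q\zeta|^2=\E\Tr(Q^2H_1)=(T-1)\E|\bar N_1\xi|^2+\E\Tr(\bar N_1^2H_1)\lesssim T\chi_m+m^2\lesssim T\chi_m.
\]
For large $T$, \eqref{eq-signal} and the Cauchy--Schwarz inequality now give
\[
\chi_m\lesssim\E\ip{\zeta-\xi}{Q(\zeta+\xi)}\lesssim\big(\E|\zeta-\xi|^2\big)^{1/2}(T\chi_m)^{1/2}.
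\]
Thus $\E\norm{g_T-G}_{L^2}^2\ge\E|\zeta-\xi|^2\gtrsim\chi_m/T\asymp T^{-1}\log^{2p-1}T$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $M:=\lceil4T\E L\rceil$. With probability at least $3/4$, $g_T$ is a linear combination of at most $M$ block indicators. We show that $G$ is likely to be far from all such combinations.

Put $m:=2\lceil100pM\log M\rceil$, and work in $L^2$ of the uniform measure on the grid $\{1/m,\dots,1\}^p$. The matrix $(\min(i,l)/m^2)_{i,l\le m}$ has eigenvalues
\[
\Big(2m\sin\frac{(2i-1)\pi}{4m+2}\Big)^{-2}\ge(\pi i)^{-2},\qquad i\le m.
\]
The $m$ smallest products $\prod_vi_v$ involve only indices $i_v\le m$. By the kernel inequality following \eqref{eq-lower}, the covariance operator of $G$ on the grid therefore has $m$ eigenvalues at least $ca_m$, for some fixed $c>0$.

Fix a subspace of dimension at most $M\le m/2$. By eigenvalue interlacing, the squared distance from $G$ to it stochastically dominates $ca_m$ times a chi-squared variable with $m/2$ degrees of freedom. That variable is below $m/4$ with probability at most $e^{-m/32}$.

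Blocks have at most $(m+1)^{2p}$ distinct restrictions to the grid, so at most $(m+1)^{2pM}$ subspaces arise. For large $T$, $(m+1)^{2pM}e^{-m/32}\le1/4$. Under any coupling, then, with probability at least $1/2$,
\[
\norm{g_T-G}_\infty^2\ge cma_m/4\asymp T^{-1}\log^{2p-3}T.\qedhere
\]
\end{proof}

\section{Random tree features proofs}

\subsection{Approximation by random orthants}

Let $\Omega=[-1,1]^p$, and write $\norm\cdot$ for the norm of $L^2(\Omega)$. For $Z$ uniform on $\Omega$, define $(\mathcal Iw)(x):=\E[w(Z)\ind\{Z\le x\}]$. By \eqref{eq-basis}, $\mathcal Ib_i=\tau_ie_i$.

\begin{lemma}\label{lem-multi}
Let $w\in L^2(\Omega)$, and let $Z_1,\dots,Z_N$ be independent and uniform on $\Omega$. There are weights $\alpha_j$, depending on these points, such that
\[
\E\Big\|\mathcal Iw-\sum_j\alpha_j\ind\{Z_j\le\cdot\}\Big\|^2\lesssim a_N\norm w^2,
\qquad
\E\sum_j\alpha_j^2\lesssim\frac{\norm w^2}N.
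\]
\end{lemma}

\begin{proof}
For $N=1$, take the weight zero. Otherwise, after discarding at most half of the points, assume $N=2^\nu$. Form disjoint batches $B_1,\dots,B_\nu$ of sizes $N_l:=2^{-l}N$. Put $m_l:=\lfloor2^{-p-4}N_l\rfloor$, so that $m_\nu=0$.

Each batch corrects the leading coefficients of the error left by the previous one. Starting from $w_0:=w$, define for $l=1,\dots,\nu$
\[
\alpha_j:=\frac{w_{l-1}(Z_j)}{N_l}\ \ (j\in B_l),\qquad
\theta_{li}:=\ip{w_{l-1}}{b_i}-\sum_{j\in B_l}\alpha_jb_i(Z_j),\qquad
w_l:=\sum_{i\le m_l}\theta_{li}b_i.
\]
Unused points get weight zero. Batch $l$ is independent of $w_{l-1}$, so $\E\theta_{li}^2\le2^p\E\norm{w_{l-1}}^2/N_l$. Summing over $i\le m_l$ and iterating gives $\E\norm{w_l}^2\le16^{-l}\norm w^2$.

By \eqref{eq-basis},
\[
\mathcal Iw_{l-1}-\sum_{j\in B_l}\alpha_j\ind\{Z_j\le\cdot\}=\mathcal Iw_l+r_l,
\qquad r_l:=\sum_{i>m_l}\tau_i\theta_{li}e_i.
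\]
We have $m_l+1\asymp N_l$ and $a_{N_l}\le4^la_N$. Hence \eqref{eq-block} gives
\[
\E\norm{r_l}^2\lesssim16^{-l}a_{N_l}\norm w^2\le4^{-l}a_N\norm w^2.
\]
Since $w_\nu=0$, the total error telescopes to $\sum_lr_l$, and the triangle inequality proves the first bound. For the second,
\[
\E\sum_j\alpha_j^2=\sum_l\frac{\E\norm{w_{l-1}}^2}{N_l}\le\frac{\norm w^2}N\sum_l16^{1-l}2^l.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-bias}
If the prior covers orthants, then for every $\lambda>0$,
\[
\mathcal A:=\E\inf_\beta\big\{\norm{\phi^\top\beta-g_0}_X^2+\lambda|\beta|^2\big\}\lesssim a_T+\lambda.
\]
\end{lemma}

\begin{proof}
When $p=1$, we have $g=\mathcal Iw$ on $[0,1]$ for the function $w$ equal to $2g(0)$ on $[-1,0]$ and to $2g'$ on $(0,1]$. The map $g\mapsto w$ is bounded from the Sobolev space to $L^2$. Its $p$th tensor power gives $g_0=\mathcal Iw$ on $[0,1]^p$, with $\norm w\lesssim R$.

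The number $N$ of marked trees is binomial with parameters $T$ and $q$. Given the marks, their points $Z_j$ are independent and uniform. If $N\ge qT/2$, take the weights of Lemma~\ref{lem-multi}. Give the coefficient $\sqrt T\alpha_j$ to each leaf in the orthant of marked tree $j$, and zero to every other leaf. Then
\[
\phi^\top\beta=\sum_j\alpha_j\ind\{Z_j\le\cdot\},\qquad|\beta|^2\le L_0T\sum_j\alpha_j^2.
\]
Since $\rho\le\rho_+$, the objective has conditional mean $\lesssim a_N+\lambda T/N\lesssim a_T+\lambda$.

The event $N<qT/2$ has probability at most $e^{-qT/8}\lesssim a_T$. On that event take $\beta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rf}}

\begin{proof}[Proof of part (a)]
\emph{Leaving one point out.} Let $X_{n+1}$ be an independent test point. Let $\Phi$ have rows $\phi_i^\top:=\phi(X_i)^\top$ for $i\le n+1$, and put
\[
P:=\Phi(\Phi^\top\Phi+n\lambda\,\mathrm{Id})^{-1}\Phi^\top,\qquad h:=P_{n+1,n+1}.
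\]
Let $\mathbf y:=(Y_1,\dots,Y_n,g_0(X_{n+1}))$ and $\mathbf g:=(g_0(X_i))_{i\le n+1}$. The Sherman--Morrison formula gives
\begin{gather}
g_0(X_{n+1})-\hat g(X_{n+1})=\frac{(\mathbf y-P\mathbf y)_{n+1}}{1-h},\notag\\
\frac h{1-h}=\phi_{n+1}^\top\Big(\sum_{i\le n}\phi_i\phi_i^\top+n\lambda\,\mathrm{Id}\Big)^{-1}\phi_{n+1}\le\frac1{n\lambda}.\label{eq-lev}
\end{gather}
Given the trees and covariates, the noise terms are independent and centered. Since $P^2\preceq P$, the conditional second moment of $(\mathbf y-P\mathbf y)_{n+1}$ is at most $(\mathbf g-P\mathbf g)_{n+1}^2+\sigma^2h$. Also,
\[
|\mathbf g-P\mathbf g|^2\le\min_\beta\big\{|\mathbf g-\Phi\beta|^2+n\lambda|\beta|^2\big\},
\]
and the right side has mean at most $(n+1)\mathcal A$. The $n+1$ covariates are exchangeable, so
\begin{equation}\label{eq-oracle}
\E\norm{\hat g-g_0}_X^2\le\Big(1+\frac1{n\lambda}\Big)^2\Big(\mathcal A+\sigma^2\frac{\E\Tr P}{n+1}\Big).
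\end{equation}

\emph{Bounding the trace.} Replace every leaf indicator in $\Phi$ by its projection on $e_1,\dots,e_m$ in $L^2([0,1]^p)$. The resulting matrix $\Phi_m$ has rank at most $m$. By \eqref{eq-block},
\[
\E\norm{\Phi-\Phi_m}_F^2\lesssim(n+1)\rho_+\E[L]\,ma_m.
\]
The squared singular values of $\Phi$ beyond the $m$th sum to at most $\norm{\Phi-\Phi_m}_F^2$. Therefore
\[
\E\Tr P\le m+\frac{\E\norm{\Phi-\Phi_m}_F^2}{n\lambda}\lesssim m\Big(1+\frac{a_m}\lambda\Big).
\]
Take $m=\lceil n\epsilon_n^2\rceil\asymp n^{1/3}(\log n)^{2(p-1)/3}$. Then $a_m\asymp m/n\asymp\lambda\asymp\epsilon_n^2$ and $n\lambda\gtrsim1$. Substituting these and Lemma~\ref{lem-bias} into \eqref{eq-oracle} proves the bound for $\hat g$.

The posterior has mean $\hat g$. By \eqref{eq-lev}, its variance at $X_{n+1}$ is $\sigma^2h/(1-h)\lesssim h$, and $\E h=\E\Tr P/(n+1)\lesssim\epsilon_n^2$. This proves the bound for a posterior draw.
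\end{proof}

\begin{proof}[Proof of part (b) and the final claim]
Let $m:=\lceil2T\E L\rceil$. Normalize the functions $\prod_v\cos(\pi(i_v-1)x_v)$ in $L^2([0,1]^p)$, order them by $\prod_vi_v$, and call the first $m$ of them $c_1,\dots,c_m$. They are orthonormal, and $\norm{c_i}_{S_1}^2\lesssim1/a_m$.

Let $\Pi$ be the orthogonal projection in $L^2([0,1]^p)$ onto the span of the features. Then
\[
\sum_{i\le m}\E\norm{\Pi c_i}_{L^2}^2\le\E\operatorname{rank}\Pi\le T\E L\le m/2.
\]
Some fixed $i\le m$ therefore has $\E\norm{c_i-\Pi c_i}_{L^2}^2\ge1/2$. For $g_0:=Rc_i/\norm{c_i}_{S_1}$,
\[
\E\inf_\beta\norm{\phi^\top\beta-g_0}_X^2\gtrsim\rho_-R^2a_m\asymp a_T.
\]

By (a) and (b), the rate $\epsilon_n$ holds uniformly over the ball if and only if $a_{T_n}\lesssim\epsilon_n^2\asymp a_{T_n^*}$, where $T_n^*:=\lceil n\epsilon_n^2\rceil$. For $T\le T'$ we have $T'/T\lesssim a_T/a_{T'}\le(T'/T)^2$. The condition is thus equivalent to $T_n\gtrsim T_n^*\asymp n^{1/3}(\log n)^{2(p-1)/3}$.
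\end{proof}

\end{document}
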